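\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{An Online Algorithm for Smoothed Regression and Control\\ without Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smoothed online regression with a fixed design matrix, adversarial responses, an even convex loss $\varphi$ on the residuals, and an even convex penalty $\psi$ on changes to the parameters. We determine exactly when this problem has a competitive ratio that is independent of the design, the dimension, the horizon and the regularization weight. This happens if and only if $\varphi$ and $\psi$ both grow, at every scale, between two powers larger than one. In particular, $\ell_p^p$ regression with $\ell_q^q$ smoothing is constant-competitive for all $1<p,q<\infty$, even for singular designs. For $\ell_1$ smoothing, which Goel and Wierman asked about, the optimal ratio is $\Theta(\log T/\log\log T)$. The algorithm separates the data into time scales with causal filters and solves one convex program per round. It also handles higher-order and Schatten-norm regularizers and designs that drift, and it gives constant-competitive controllers with non-quadratic costs for all networks of integrators and all symmetric diffusive networks, wherever the actuators are placed.
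\end{abstract}

\section{Introduction}

This paper is about \emph{smoothed online regression}, in which a learner refits a model to a stream of data and is charged for revising it. A design matrix $X$ is given. In each round $t=1,\dots,T$, the learner sees a response vector $y_t$ and chooses parameters $\theta_t\in\R^d$. It pays a \emph{hitting cost} $\sum_i\varphi((X\theta_t-y_t)_i)$ and a \emph{switching cost} $\lambda\sum_i\psi(\theta_{t,i}-\theta_{t-1,i})$. The responses are adversarial, and the benchmark is the best sequence of parameters in hindsight. The same problem describes the control of the system $x_t=x_{t-1}+Bu_t+w_t$ with state cost $\varphi$ and control cost $\psi$.

The problem is an instance of smoothed online convex optimization (SOCO), a model that originated in data center management \cite{LWAT11}. Goel and Wierman \cite{GW19} brought regression and control into this model. They proved that Online Balanced Descent \cite{CGW18} is $(3+O(1/m))$-competitive in any dimension when the hitting costs are $m$-strongly convex and the switching cost is quadratic. They also asked what can be done for other smoothing regularizers, such as the $\ell_1$ norm.

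The dimension-free bounds for these classes of losses depend on conditioning. The optimal ratio is $\Theta(1+1/\sqrt m)$ for quadratic switching costs \cite{GLSW19}, and it is $\Theta(\kappa^{1/3})$ for Euclidean switching costs and losses with condition number $\kappa$ \cite{AGG20,HYJZ26}. Such bounds deteriorate when features are correlated. They say nothing when there are more parameters than observations, or when the loss is $|s|^3$. Fixed quadratic costs escape this difficulty, because two quadratic forms can be diagonalized together and the problem then splits into scalar problems. Other costs admit no such splitting.

This leads to a basic question: \emph{For which losses and smoothing regularizers is there a single competitive ratio that holds for every design matrix, in every dimension and at every regularization strength?}

We answer this question for all even convex $\varphi$ and $\psi$ that vanish only at zero. Call such a function \emph{regular} if, at every scale, it grows at least like some power larger than one and at most like some other power. A universal ratio exists if and only if both functions are regular.

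\textbf{Contributions of this paper.} We make three contributions.

First, in Section \ref{sec:alg} we give an algorithm whose competitive ratio depends only on $\varphi$ and $\psi$ whenever both are regular (Theorem \ref{thm:main}). The difficulty is that different parts of the signal should be followed at very different speeds, and the right division into parts depends nonlinearly on the signal. We use a causal Littlewood--Paley decomposition to replace the objective, up to a constant factor, by one with no coupling between rounds. The new objective can be minimized exactly online.

Second, in Section \ref{sec:lower} we prove the converse (Theorem \ref{thm:lower}). It rules out a universal ratio for the absolute loss, the Huber loss, $\ell_1$ smoothing and elastic-net smoothing. For $\ell_1$ smoothing with least squares, or with any other regular loss, we show that the optimal ratio over all fixed designs is $\Theta(\log T/\log\log T)$ (Theorem \ref{thm:l1}).

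Third, in Section \ref{sec:app} we apply the algorithm to regression with changing designs and to control. For the system above, the bound of \cite{GW19} requires quadratic costs and grows as $B$ approaches a singular matrix. For fixed regular costs we obtain one constant for all $B$, and we extend it to diffusive dynamics.

\textbf{Related work.} With general convex hitting costs and a norm as the switching cost, the optimal ratio for SOCO is $\Theta(d)$ \cite{AGGT20,Sel20,Chr26}. The results of \cite{GW19,GLSW19,AGG20,HYJZ26} avoid this dependence by restricting the curvature of the losses. They let the losses change arbitrarily within that restriction, so our results do not subsume them. We restrict how the losses change over time and allow arbitrary conditioning.

Competitive control was extended to more general dynamics in \cite{SLC20}. For known linear systems with known quadratic costs, optimal competitive controllers were found in \cite{GH23,SLH22}, and we claim nothing new for fixed quadratic costs. Those controllers are linear. For $\varphi(s)=|s|^p$ with $p\ne2$, no linear algorithm can satisfy Theorem \ref{thm:main}: already in one round it would give uniformly bounded projections onto all subspaces of $\ell_p^n$, which do not exist \cite{Sob41}. A separate line of work proves additive regret bounds, against linear policies in control \cite{ABH19} and, using wavelets, against sequences of bounded variation in forecasting \cite{BW19}.

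Our tools come from harmonic analysis. Transferring a two-norm approximation problem to a space of Littlewood--Paley coefficients is the retraction method of interpolation theory \cite{BL76}. Decompositions in which both analysis and synthesis are one-sided were constructed by Rychkov \cite{Ryc99} to extend functions from Lipschitz domains, and our filters are a rational version of that construction. To our knowledge, these ideas have not been used to bound competitive ratios.

\section{Smoothed Online Regression}

A \emph{penalty} is an even convex function $\varphi:\R\to[0,\infty)$ that vanishes only at zero. For a vector $x$ we write $\varphi(x)=\sum_i\varphi(x_i)$. An instance consists of penalties $\varphi,\psi$, matrices $X,D$ with $d$ columns, a weight $\lambda>0$ and a horizon $T$, all known in advance, together with responses $y_1,\dots,y_T$. The learner starts at $\theta_0=0$ and chooses $\theta_t\in\R^d$ after seeing $y_t$. Its cost is
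\begin{equation}\label{eq:basic}
\sum_{t=1}^T\varphi(X\theta_t-y_t)+\lambda\,\psi\big(D(\theta_t-\theta_{t-1})\big).
\end{equation}
We write $ALG$ for this cost and $OPT$ for its minimum over all sequences $\theta$. An algorithm is \emph{$C$-competitive} if $ALG\le C\cdot OPT$ for every sequence of responses. For a randomized algorithm, $ALG$ is the expected cost.

\begin{definition}
A penalty $\varphi$ is \emph{doubling} if there is $K$ with $\varphi(2s)\le K\varphi(s)$ for all $s$. It is \emph{superlinear} if there is $L>1$ with $\varphi(Ls)\ge2L\varphi(s)$ for all $s$. It is \emph{regular} if it is both.
\end{definition}

These are the $\Delta_2$ and $\nabla_2$ conditions from the theory of Orlicz spaces. Iterating them shows that a regular penalty has constants $1<p_0\le q_0<\infty$ and $c$ such that
\begin{equation}\label{eq:growth}
c^{-1}a^{p_0}\varphi(s)\le\varphi(as)\le c\,a^{q_0}\varphi(s)\qquad(a\ge1).
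\end{equation}
The left inequality uses only superlinearity. The powers $|s|^p$ with $p>1$ are regular, as are their finite sums. The Huber loss, $|s|$ and $|s|+s^2$ are not superlinear, and $\cosh s-1$ is not doubling.

Our algorithm solves a more general problem. Set $\theta_t=0$ for $t\le0$ and let $(\Delta\theta)_t=\theta_t-\theta_{t-1}$. The general objective has finitely many terms, indexed by $i$:
\begin{equation}\label{eq:general}
\sum_i\sum_{t=1}^T\Phi_{i,t}\big(e_i(\theta)_t\big),\qquad e_i(\theta)=M_i\Delta^{k_i}\theta-y_i .
\end{equation}
The matrices $M_i$ and the orders $k_i\in\{0,\dots,r\}$ are known in advance. The vectors $y_{i,t}$ and the functions $\Phi_{i,t}$, which are convex, nonnegative and coercive, are revealed in round $t$. Problem \eqref{eq:basic} has one term of order zero and one of order one.

\textbf{Notation.} A \emph{filter} is an operator $(Uf)_t=\sum_{s=0}^{t-1}u_sf_{t-s}$ on sequences of length $T$, with real coefficients $u_s$. Filters are causal, and they commute with each other and with constant matrices. The norm $\|U\|_1=\sum_{s<T}|u_s|$ is submultiplicative. We write $S$ for the delay by one round, so $\Delta=I-S$. The inverse $\Delta^{-1}$ takes cumulative sums.

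The \emph{$A_p$ constant} of a positive sequence $w$ is the supremum over intervals $\mathcal I$ of
\[
\Big(\frac1{|\mathcal I|}\sum_{t\in\mathcal I}w_t\Big)\Big(\frac1{|\mathcal I|}\sum_{t\in\mathcal I}w_t^{-1/(p-1)}\Big)^{p-1}.
\]
The space $\ell_p(w)$ has norm $(\sum_tw_t|f_t|^p)^{1/p}$, and $\ell_p(E)$ has norm $(\sum_t\|f_t\|_E^p)^{1/p}$. We use UMD Banach spaces $E$ only through one multiplier theorem. They include $\R$, $\ell_q$ and the Schatten class $S_q$ for $1<q<\infty$ \cite{HNVW16}.

\section{A Competitive Algorithm}\label{sec:alg}

Our algorithm, Online Multiscale Fitting (OMF), keeps one auxiliary variable for each time scale. In every round it fits these variables jointly to filtered copies of the data. It then smooths each variable at its own scale and plays the sum.

The filters are built from the rational functions
\begin{equation}\label{eq:gFG}
g(\zeta)=\Big(1-\Big(\frac{\zeta}{1+\zeta}\Big)^{r+2}\Big)^{r+2},\qquad
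F(\zeta)=\frac{\zeta^{r+1}}{(1+\zeta)^{r+2}},\qquad
G(\zeta)=\frac{g(\zeta)-g(2\zeta)}{F(\zeta)} .
\end{equation}
Let $J$ be the least power of two with $J\ge2+\log_2T$. Define scales $\tau_1=1$ and $\tau_j=2^{j-2}$ for $2\le j\le J$, so that $\tau_J\ge T$. Put $Z_j=\tau_j\Delta$ and
\begin{equation}\label{eq:bank}
(F_j,G_j)=\begin{cases}(I-g(\Delta),\ I),&j=1,\\ (F(Z_j),\ G(Z_j)),&1<j<J,\\ (I,\ g(Z_J)),&j=J.\end{cases}
\end{equation}
Let $\E_\eps$ denote the average over the rows $\eps\in\{\pm1\}^J$ of a $J\times J$ Hadamard matrix. Thus $\E_\eps\,\eps_j\eps_l$ equals $1$ if $j=l$ and $0$ otherwise. For $0\le k\le r$, define the analysis and synthesis filters
\[
P_{\eps,k}=\sum_{j=1}^J\eps_jZ_j^{-k}F_j,\qquad Q_{\eps,k}=\sum_{j=1}^J\eps_jZ_j^{k}G_j .
\]

\begin{algorithm}[t]
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Receive $\Phi_{i,t}$ and $y_{i,t}$ for every term $i$.
\STATE Choose $(z_{1,t},\dots,z_{J,t})\in(\R^d)^J$ to minimize
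\[
L_t(z_1,\dots,z_J)=\sum_i\E_\eps\,\Phi_{i,t}\Big(M_i\sum_{j=1}^J\eps_j\tau_j^{-k_i}z_j-(P_{\eps,k_i}y_i)_t\Big).
\]
\STATE Play $\theta_t=\sum_{j=1}^J(G_jz_j)_t$, where $z_j$ is the sequence $z_{j,1},\dots,z_{j,t}$.
\ENDFOR
\end{algorithmic}
\caption{Online Multiscale Fitting (OMF)}\label{alg:omf}
\end{algorithm}

OMF is stated in Algorithm \ref{alg:omf}. It is deterministic, and it is online because filters are causal. Each round solves one convex program in $O(d\log T)$ variables. The minimum is attained, since $L_t$ is a coercive convex function of an affine image of its argument. An upper bound on the horizon can be used in place of $T$.

We now state the main result.

\begin{theorem}\label{thm:main}
If $\varphi$ and $\psi$ are regular, then OMF is $C$-competitive for problem \eqref{eq:basic}, where $C$ depends only on $\varphi$ and $\psi$.

More generally, suppose that each term of \eqref{eq:general} is a constant positive multiple of a cost of one of the following forms:
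\begin{enumerate}
\item[(a)] $\Phi_t(x)=\varphi(x)$, where $\varphi$ is a regular penalty;
\item[(b)] $\Phi_t(x)=\|x\|_E^p$ on a subspace of a UMD space $E$, where $1<p<\infty$;
\item[(c)] $\Phi_t(x)=\sum_lw_{l,t}|x_l|^p$, where $1<p<\infty$ and every sequence $w_l$ has $A_p$ constant at most $W$.
\end{enumerate}
Then the competitive ratio of OMF is at most the maximum, over the terms, of a constant that depends only on $r$ and on $\varphi$, $(E,p)$ or $(p,W)$, respectively.
\end{theorem}

The ratio does not depend on the matrices, the dimension, the horizon, the number of terms or their relative weights. We have not tried to optimize the constants.

The proof rests on four lemmas. Lemmas \ref{lem:tame} and \ref{lem:modular} identify filters that increase these costs by at most a constant factor, and Lemma \ref{lem:bank} shows that our filters are among them. Lemma \ref{lem:identities} relates the residuals in \eqref{eq:general} to those in $L_t$.

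Call a family of filters \emph{tame} if, for every $1<p<\infty$, every UMD space $E$ and every $W$, its members are uniformly bounded on $\ell_p(E)$ and on all $\ell_p(w)$ with $A_p$ constant at most $W$. The bounds must not depend on $T$. Sums and products of finitely many tame families are tame.

We use the Marcinkiewicz multiplier theorem on $\Z$ in the following form. \emph{If $m$ is continuously differentiable on $[-\pi,\pi]\setminus\{0\}$ and $|m(\omega)|+|\omega m'(\omega)|\le1$, then the Fourier multiplier with symbol $m$ has norm at most $C(p,E)$ on $\ell_p(\Z;E)$, and norm at most $C(p,W)$ on $\ell_p(\Z,w)$.} See \cite{Bou86,BG94} for the first bound and \cite{Kur80,BG03} for the second. A weight on $\{1,\dots,T\}$ extends to $\Z$ by repeated reflection, which multiplies its $A_p$ constant by at most $3^p$.

Let $\mathcal R$ be the set of real rational functions that are bounded at infinity and have all their poles in $(-\infty,0)$. Let $\mathcal R_0$ consist of those that vanish at $0$ and at $\infty$.

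\begin{lemma}\label{lem:tame}
The following families are tame:
\begin{enumerate}
\item[(i)] for fixed $h\in\mathcal R$, the filters $h(\tau\Delta)$ with $\tau>0$;
\item[(ii)] for fixed $h\in\mathcal R_0$, all finite sums $\sum_jc_jh(2^j\Delta)$ with $|c_j|\le1$;
\item[(iii)] the filter $\Delta$, and the filters $(\tau\Delta)^{-1}$ with $\tau\ge T$.
\end{enumerate}
The filters in (i) and (iii) are also uniformly bounded in $\|\cdot\|_1$.
\end{lemma}

\begin{proof}
The filter $(I+\tau\Delta)^{-1}$ is an exponential moving average: its coefficients are nonnegative and, on an infinite horizon, sum to one. By partial fractions, $h(\tau\Delta)$ is therefore the restriction of a causal convolution on $\Z$ whose kernel has $\ell_1$ norm at most a constant $C_h$. Its symbol is $h(\tau\sigma(\omega))$, where $\sigma(\omega)=1-e^{-\mathrm i\omega}$. Note that $\operatorname{Re}\sigma\ge0$ and $|\omega\sigma'/\sigma|\le\pi/2$. With $\zeta=\tau\sigma(\omega)$ we get
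\[
\Big|\omega\frac{d}{d\omega}h(\tau\sigma(\omega))\Big|\le\frac\pi2|\zeta h'(\zeta)|.
\]
On the half-plane $\operatorname{Re}\zeta\ge0$, the quantity $|h(\zeta)|+|\zeta h'(\zeta)|$ is bounded, so the multiplier theorem gives (i). If $h\in\mathcal R_0$, this quantity is at most $C_h'\min(|\zeta|,|\zeta|^{-1})$. Since $\sum_{j\in\Z}\min(2^jx,(2^jx)^{-1})\le4$ for all $x>0$, the multiplier theorem also gives (ii).

The multiplier theorem applies directly to $\Delta$, and $\|\Delta\|_1\le2$. If $\tau\ge T$, then $\|(\tau\Delta)^{-1}\|_1\le1$, so this filter is a contraction on $\ell_p(E)$. Moreover, every entry of $(\tau\Delta)^{-1}f$ is at most $\frac1T\sum_t|f_t|$ in absolute value. H\"older's inequality then bounds the norm on $\ell_p(w)$ by $W^{1/p}$.
\end{proof}

The next lemma is a form of the Marcinkiewicz--Zygmund interpolation theorem \cite{Zyg56}. We include the short proof.

\begin{lemma}\label{lem:modular}
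Let $U$ be a linear map on $\R^n$ with norm at most $B_p$ on $\ell_p$ for every $1<p<\infty$. If $\varphi$ is regular, then $\varphi(Uf)\le C\varphi(f)$ for all $f$, where $C$ depends only on $\varphi$ and the numbers $B_p$.
\end{lemma}

\begin{proof}
Take $p_0,q_0,c$ from \eqref{eq:growth} and fix $1<p<p_0$ and $q>q_0$. Since $\int_{x/2}^x\varphi(s)\,ds/s\ge\varphi(x/2)\ln2$ for $x>0$, doubling gives
\[
\varphi(Uf)\le\frac K{\ln2}\int_0^\infty\#\{l:|(Uf)_l|>s\}\,\varphi(s)\,\frac{ds}s .
\]
Split $f$ into the entries larger than $s$ in absolute value and the rest. By Chebyshev's inequality,
\[
\#\{l:|(Uf)_l|>s\}\le\Big(\frac{2B_p}s\Big)^p\sum_{|f_l|>s}|f_l|^p+\Big(\frac{2B_q}s\Big)^q\sum_{|f_l|\le s}|f_l|^q .
\]
Exchange the sums with the integral. For $x=|f_l|>0$, the bounds \eqref{eq:growth} give
\[
x^p\int_0^x\frac{\varphi(s)}{s^{p+1}}\,ds\le\frac{c\,\varphi(x)}{p_0-p},\qquad
x^q\int_x^\infty\frac{\varphi(s)}{s^{q+1}}\,ds\le\frac{c\,\varphi(x)}{q-q_0}.
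\]
Summing over $l$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:bank}
We have $\sum_jG_jF_j=I$. For fixed $r$, the filters $P_{\eps,k}$ and $Q_{\eps,k}$ with $0\le k\le r$ form a tame family.
\end{lemma}

\begin{proof}
For $1<j<J$ we have $G_jF_j=g(Z_j)-g(Z_{j+1})$. Since $Z_2=\Delta$, the sum telescopes to $I$.

The function $g$ is $1+O(\zeta^{r+2})$ at zero and $O(\zeta^{-r-2})$ at infinity. The function $F$ vanishes to order $r+1$ at zero, to order one at infinity, and nowhere else. Hence $G$ has poles only on the negative axis, and it is $O(\zeta)$ at zero and $O(\zeta^{-r-1})$ at infinity. So $\zeta^{-k}F$ and $\zeta^kG$ belong to $\mathcal R_0$, and Lemma \ref{lem:tame}(ii) handles the sums over $1<j<J$.

Up to sign, the remaining summands are $\Delta^{-k}(I-g(\Delta))$, $Z_J^kg(Z_J)$, $\Delta^k$ and $Z_J^{-k}$. The first two are covered by Lemma \ref{lem:tame}(i), because $\zeta^{-k}(1-g)$ and $\zeta^kg$ belong to $\mathcal R$. The last two are powers of filters in Lemma \ref{lem:tame}(iii).
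\end{proof}

For a tuple $z=(z_1,\dots,z_J)$ of sequences in $\R^d$, define the sequences
\[
\rho_{i,\eps}(z)=M_i\sum_j\eps_j\tau_j^{-k_i}z_j-P_{\eps,k_i}y_i .
\]
Their values at time $t$ are the arguments of $\Phi_{i,t}$ in $L_t$.

\begin{lemma}\label{lem:identities}
If $z_j=F_j\theta$ for all $j$, then $\rho_{i,\eps}(z)=P_{\eps,k_i}e_i(\theta)$. If $z$ is arbitrary and $\theta=\sum_jG_jz_j$, then $e_i(\theta)=\E_\eps\,Q_{\eps,k_i}\rho_{i,\eps}(z)$.
\end{lemma}

\begin{proof}
Write $k=k_i$. The first claim follows from $P_{\eps,k}\Delta^k=\sum_j\eps_j\tau_j^{-k}F_j$. For the second, orthogonality of the signs removes all cross terms:
\[
\E_\eps\,Q_{\eps,k}\rho_{i,\eps}(z)=\sum_jZ_j^kG_j\big(\tau_j^{-k}M_iz_j-Z_j^{-k}F_jy_i\big)=M_i\Delta^k\sum_jG_jz_j-\sum_jG_jF_jy_i .
\]
By Lemma \ref{lem:bank}, this equals $e_i(\theta)$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
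There is a constant $\Gamma$, with the dependence stated in the theorem, such that
\begin{equation}\label{eq:stable}
\sum_t\Phi_{i,t}\big((Uf)_t\big)\le\Gamma\sum_t\Phi_{i,t}(f_t)
\end{equation}
for every term $i$, every sequence $f$ and every $U\in\{P_{\eps,k_i},Q_{\eps,k_i}\}$. For costs of forms (b) and (c), this is Lemma \ref{lem:bank}. For form (a), combine Lemma \ref{lem:bank} with Lemma \ref{lem:modular} in each coordinate. Multiplying a cost by a positive constant does not affect \eqref{eq:stable}.

Let $z$ and $\theta$ be the sequences chosen by OMF, and write $z_{\cdot,t}=(z_{1,t},\dots,z_{J,t})$. The second identity of Lemma \ref{lem:identities}, Jensen's inequality and \eqref{eq:stable} give
\[
ALG\le\sum_i\E_\eps\sum_t\Phi_{i,t}\big((Q_{\eps,k_i}\rho_{i,\eps}(z))_t\big)\le\Gamma\sum_tL_t(z_{\cdot,t}).
\]
Let $\theta^*$ be an offline optimum and put $z_j^*=F_j\theta^*$. The first identity and \eqref{eq:stable} give
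\[
\sum_tL_t(z^*_{\cdot,t})=\sum_i\E_\eps\sum_t\Phi_{i,t}\big((P_{\eps,k_i}e_i(\theta^*))_t\big)\le\Gamma\cdot OPT.
\]
The function $L_t$ does not depend on any earlier decision, and OMF minimizes it. Hence $L_t(z_{\cdot,t})\le L_t(z^*_{\cdot,t})$ in every round, and $ALG\le\Gamma^2\cdot OPT$.
\end{proof}

\section{Beyond Regular Penalties}\label{sec:lower}

Regularity entered the previous section through an interpolation theorem, so it might look like an artifact of the method. In fact it is necessary.

\begin{theorem}\label{thm:lower}
Suppose that at least one of the penalties $\varphi,\psi$ is not regular. Then for every $C$ there are $d$, $T$, $X$ and $\lambda$ such that no online algorithm, deterministic or randomized, is $C$-competitive for problem \eqref{eq:basic} with $D=I$.
\end{theorem}

Together, Theorems \ref{thm:main} and \ref{thm:lower} answer the question posed in the introduction. The most prominent excluded regularizer is the $\ell_1$ norm. For it we can determine the rate at which the ratio grows.

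\begin{theorem}\label{thm:l1}
Let $\varphi$ be regular and let $\psi(s)=|s|$. The best competitive ratio that can be guaranteed for all instances of \eqref{eq:basic} with horizon $T$ is $\Theta(\log T/\log\log T)$, with constants that depend only on $\varphi$. The upper bound holds for the switching cost $\lambda\|D(\theta_t-\theta_{t-1})\|$ in any norm.
\end{theorem}

The rest of this section proves the two theorems. We first record what the failure of each condition means. If $\varphi$ is not doubling, then for all $\delta,N>0$ there is $s>0$ with
\begin{equation}\label{eq:wall}
\varphi((1+\delta)s)\ge N\varphi(s),
\end{equation}
since the opposite inequality could otherwise be iterated. If $\varphi$ is not superlinear, then for every $L>1$ there is $s>0$ with $\varphi(s)<2L\varphi(s/L)$. As $\varphi(u)/u$ is nondecreasing for $u>0$, this $s$ satisfies
\begin{equation}\label{eq:linear}
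\varphi(sx)\ge\tfrac12\varphi(s)\,(|x|-1/L)\qquad\text{for all }x\in\R .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By convexity, replacing the decisions of a randomized algorithm by their expectations does not increase its cost. So we may assume that the algorithm is deterministic and let the responses depend on its earlier decisions. The following four cases cover all possibilities.

\subsection*{Case 1: $\psi$ is not superlinear}

We reveal a vertex of a cube one coordinate at a time, as in \cite{FL93}, at widely separated times. Fix an integer $J\ge1$. Starting from $t_1=1$, define $\alpha_j>0$ and $t_{j+1}$ for $1\le j\le J$ by
\begin{equation}\label{eq:phases}
t_j\,\varphi(\alpha_j)=1/J,\qquad t_{j+1}=t_j+\lceil1/\varphi(\alpha_j/2)\rceil .
\end{equation}
Let $T=t_{J+1}-1$ and $d=2^J$. Take $s$ from \eqref{eq:linear}, applied to $\psi$ with $L=dT$, and set $\lambda=1/\psi(s)$. Let $H$ be the $J\times d$ matrix whose columns are all the sign vectors, and let $X=\operatorname{diag}(\alpha)H/s$. Write $\xi_t=\theta_t/s$ and $x_t=H\xi_t$.

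The response $y_{t,j}$ is $0$ before round $t_j$ and $\alpha_j\sigma_j$ from then on. The sign $\sigma_j$ is chosen so that $\sigma_jx_{t_j-1,j}\le0$.

An offline player can move $\xi$ in the first round to the basis vector indexed by $\sigma$ and stay there. Its switching cost is $1$ and its hitting cost is at most $\sum_jt_j\varphi(\alpha_j)=1$. Hence $OPT\le2$.

Now consider the algorithm during the rounds $t_j\le t<t_{j+1}$. If $\sigma_jx_{t,j}\le\frac12$ throughout, it pays a hitting cost of at least $1$. Otherwise $\|\xi_t-\xi_{t-1}\|_1$ sums to at least $\frac12$ over these rounds. By \eqref{eq:linear}, its total switching cost is at least $\frac12\sum_t\|\xi_t-\xi_{t-1}\|_1-\frac12$. Therefore $ALG\ge J/4-\frac12$, and $J$ is arbitrary.

\subsection*{Case 2: $\psi$ is not doubling}

Here the switching cost acts as a speed limit. Let $d=1$. Take $s$ from \eqref{eq:wall}, applied to $\psi$ with $\delta=1/(2T)$ and $N=T^2$. Set $X=1/s$ and $\lambda=1/(T\psi(s))$, and write $x_t=\theta_t/s$. Let $y_1=0$, and let $y_t=\sigma t$ for $t\ge2$, where the sign $\sigma$ satisfies $\sigma x_1\le0$.

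The path $x_t=\sigma t$ shows that $OPT\le\varphi(1)+1$. If the algorithm ever moves $x$ by at least $1+\delta$, it pays at least $T$. Otherwise $\sigma x_t\le(t-1)(1+\delta)\le t-\frac12$ for all $t$, and it pays at least $(T-1)\varphi(\frac12)$. The ratio tends to infinity with $T$.

\subsection*{Case 3: $\varphi$ is not doubling and $\psi$ is superlinear}

We follow a long quiet period by a jump, as in \cite{GLSW19}. Let $d=1$. Take $s$ from \eqref{eq:wall} with $\delta=\frac12$ and $N=T^2$. Set $X=s$ and $\lambda=\varphi(s)/\psi(1/T)$. Let $y_t=0$ for $t<T$ and $y_T=2s\sigma$, where the sign $\sigma$ satisfies $\sigma\theta_{T-1}\le0$.

The path $\theta_t=\sigma t/T$ shows that $OPT\le2T\varphi(s)$. The algorithm pays at least $T^2\varphi(s)$ if $\sigma\theta_T\le\frac12$, and at least $\lambda\psi(\frac12)$ otherwise. The ratio is therefore at least
\[
\frac1{2T}\min\Big(T^2,\frac{\psi(1/2)}{\psi(1/T)}\Big),
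\]
which tends to infinity by the left inequality in \eqref{eq:growth}.

\subsection*{Case 4: $\varphi$ is not superlinear and $\psi$ is superlinear}

We build a design in which the errors of a player who moves early share their cost, while the errors of a player who moves late add up. Fix an integer $n\ge2$, and let $J=n^2$ and $T=n2^J$. Halve $\{1,\dots,T\}$ recursively $J$ times, and call each left half that arises a \emph{job}. The lengths of the jobs sum to $JT/2$. The \emph{window} of a job $\mathcal I$ consists of the $|\mathcal I|/n$ rounds immediately after it. If one job is strictly contained in another, then so is its window. Hence the jobs whose windows contain a given round are pairwise disjoint.

Consider vectors with one coordinate per job. Let $V$ be the matrix whose columns are all the vectors with entries in $\{0,\pm1\}$ that are supported on a chain of nested jobs, and let $m$ be the number of columns. The matrix $V$ has a right inverse $R$. Let the columns of $V_0$ span the kernel of $V$. Each column of $V$ has at most one nonzero entry on a family $\mathcal A$ of pairwise disjoint jobs, so
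\begin{equation}\label{eq:antichain}
\sum_{\mathcal I\in\mathcal A}|(Vc)_{\mathcal I}|\le\|c\|_1\qquad\text{for all }c\in\R^m .
\end{equation}

Take $s$ from \eqref{eq:linear} with $L=mT$, and set $\lambda=\varphi(s)/J$. The parameter vector has one coordinate $\theta_{\mathcal I}$ per job and an additional block $\theta'$. Write $x_{t,\mathcal I}=\theta_{t,\mathcal I}/|\mathcal I|$. The target $v_{t,\mathcal I}$ is $0$ through the last round of $\mathcal I$, and is a sign $\sigma_{\mathcal I}$ afterwards. This sign is chosen so that $\sigma_{\mathcal I}x_{t,\mathcal I}\le0$ at the last round $t$ of $\mathcal I$. Define $X$ and the responses $y_t=sRv_t$ so that
\[
X\theta_t-y_t=s\,c_t,\qquad c_t=R(x_t-v_t)+\Lambda V_0\theta_t',
\]
where $\Lambda$ is a large number fixed below. Then $Vc_t=x_t-v_t$, and every solution of this equation arises from some $\theta'_t$.

An offline player can move each $\theta_{\mathcal I}$ at unit speed in direction $\sigma_{\mathcal I}$ during $\mathcal I$. This costs $\lambda\psi(1)JT/2$ in total. Its error $x_t-v_t$ has entries in $[-1,1]$ and is supported on the jobs containing $t$, so it is a convex combination of columns of $V$. The player takes $c_t$ to be the vector of coefficients, and convexity gives $\varphi(sc_t)\le\varphi(s)$. There are finitely many sign patterns, so we can fix $\Lambda$ large enough that moving $\theta'$ costs at most $\varphi(s)$ in total for each of them. Thus
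\[
OPT\le(2+\psi(1))\,T\varphi(s).
\]

Call a job $\mathcal I$ \emph{slow} if the algorithm has $\sigma_{\mathcal I}x_{t,\mathcal I}\le\frac12$ throughout its window. By \eqref{eq:linear} and \eqref{eq:antichain}, the hitting cost of the algorithm is at least
\[
\frac{\varphi(s)}2\Big(\sum_t\|c_t\|_1-1\Big)\ge\varphi(s)\Big(\sum_{\mathcal I\text{ slow}}\frac{|\mathcal I|}{4n}-\frac12\Big).
\]
If $\mathcal I$ is not slow, then $\theta_{\mathcal I}$ travels at least $|\mathcal I|/2$ within $|\mathcal I|/n$ rounds. By Jensen's inequality, this costs at least $\lambda(|\mathcal I|/n)\psi(n/2)$. Summing over all jobs gives
\[
\frac{ALG}{\varphi(s)}\ge\frac T2\min\Big(\frac n4,\frac{\psi(n/2)}n\Big)-\frac12 .
\]
Since $\psi$ is superlinear, the ratio tends to infinity with $n$.
\end{proof}

For Theorem \ref{thm:l1} we space the time scales further apart. The switching cost then loses a factor equal to the number of scales, and the hitting cost loses a power of the spacing.

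\begin{proof}[Proof of Theorem \ref{thm:l1}]
For the lower bound we use Case 1 above. If $K$ is the doubling constant of $\varphi$, then \eqref{eq:phases} gives $t_{j+1}\le(KJ+2)t_j$. So the construction fits into $T$ rounds whenever $(KJ+2)^J\le T$; in any remaining rounds we repeat the last response. This allows $J=\Omega(\log T/\log\log T)$.

For the upper bound, write $\nu(u)=\lambda\|Du\|$. Let $b\ge2$ be a power of two, and let $J$ be the least power of two with $J\ge2+\log_bT$. Take $g$ from \eqref{eq:gFG} with $r=1$, and use the filters \eqref{eq:bank} with
\[
\tau_1=1,\qquad\tau_j=b^{j-2}\ \ (j\ge2),\qquad F(\zeta)=\frac\zeta{(1+\zeta)^2},\qquad G(\zeta)=\frac{g(\zeta)-g(b\zeta)}{F(\zeta)} .
\]
Again $\sum_jG_jF_j=I$, so Lemma \ref{lem:identities} still holds. We need two estimates that are uniform in $b$.

\emph{The filters $P_{\eps,0}$ and $Q_{\eps,0}/b$ are tame.} The summands with $j\in\{1,J\}$ are handled as before, and $F\in\mathcal R_0$ takes care of the rest of $P_{\eps,0}$. For $l\in\{-1,0,1\}$, the function $\gamma_l(\zeta)=\zeta^l(g(\zeta)-g(2\zeta))$ lies in $\mathcal R_0$. Since $1/F=\zeta^{-1}+2+\zeta$, we have
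\[
G(\zeta)=\sum_{i=0}^{\log_2b-1}\Big(2^i\gamma_{-1}(2^i\zeta)+2\gamma_0(2^i\zeta)+2^{-i}\gamma_1(2^i\zeta)\Big).
\]
All coefficients are at most $b$, and the scales $2^i\tau_j$ with $1<j<J$ are distinct powers of two. So Lemma \ref{lem:tame}(ii) applies to the rest of $Q_{\eps,0}/b$.

\emph{The norms $\|Z_j^{-1}F_j\|_1$ and $\|Z_jG_j\|_1$ are $O(1)$.} For $j\in\{1,J\}$ this follows from Lemma \ref{lem:tame}. For the other $j$, note that $F(\zeta)/\zeta=(1+\zeta)^{-2}$ and
\[
\zeta G(\zeta)=h(\zeta)-h(b\zeta)\Big(\frac1b+\frac{1-1/b}{1+b\zeta}\Big)^2,\qquad\text{where }h(\zeta)=(1+\zeta)^2g(\zeta)\in\mathcal R .
\]
The expression in parentheses gives a filter with $\|\cdot\|_1\le1$, so Lemma \ref{lem:tame} applies again.

Take $q_0$ from \eqref{eq:growth}, and run Algorithm \ref{alg:omf} with
\[
L_t(z_1,\dots,z_J)=b^{q_0}\,\E_\eps\,\varphi\Big(X\sum_j\eps_jz_j-(P_{\eps,0}y)_t\Big)+\sum_j\nu(z_j/\tau_j).
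\]
We compare costs as in the proof of Theorem \ref{thm:main}. By the first estimate, Lemma \ref{lem:modular} and \eqref{eq:growth}, the filter $Q_{\eps,0}$ increases the total hitting cost by a factor $O(b^{q_0})$. The second estimate bounds the switching cost, because $\Delta\theta=\sum_jZ_jG_j(z_j/\tau_j)$. Together they give $ALG\le O(1)\sum_tL_t(z_{\cdot,t})$.

For an offline optimum $\theta^*$, the sequences $z_j^*=F_j\theta^*$ satisfy $z_j^*/\tau_j=Z_j^{-1}F_j\Delta\theta^*$. The two estimates and Lemma \ref{lem:identities} therefore give $\sum_tL_t(z^*_{\cdot,t})\le O(b^{q_0}+J)\cdot OPT$. Hence the competitive ratio is $O(b^{q_0}+\log_bT)$. Taking $b$ of order $(\log T)^{1/(2q_0)}$ proves the claim.
\end{proof}

\section{Applications}\label{sec:app}

We return to the two applications in \cite{GW19}, regression and control.

\subsection{Regression with Changing Designs}

Suppose now that the design $X_t$ is revealed in round $t$. Consider the objective
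\begin{equation}\label{eq:drift}
\sum_{t=1}^T\|X_t\theta_t-y_t\|_p^p+\lambda_1\|\theta_t\|_2^2+\lambda_2\,\psi\big(D(\theta_t-\theta_{t-1})\big),
\end{equation}
where $1<p<\infty$, $\lambda_1\ge0$, $\lambda_2>0$ and $\psi$ is regular. The lower bound of \cite{GLSW19} shows that some restriction on the designs is needed. It is enough to limit how they vary over time.

\begin{corollary}\label{cor:drift}
Let $a_1,\dots,a_n\in\R^d$ be known vectors, and let weights $w_{l,t}>0$ be revealed in round $t$. Suppose that every sequence $w_l$ has $A_p$ constant at most $W$ and that, for some $\kappa\ge1$,
\[
\sum_lw_{l,t}|\langle a_l,u\rangle|^p\le\|X_tu\|_p^p\le\kappa\sum_lw_{l,t}|\langle a_l,u\rangle|^p\qquad\text{for all }u\text{ and }t.
\]
Then \eqref{eq:drift} has a $C\kappa$-competitive algorithm, where $C$ depends only on $p$, $\psi$ and $W$.
\end{corollary}

With unit weights, the hypothesis says that all the designs are comparable to one matrix, which may itself be singular. General weights also let the importance of each observation drift. For example, when $p=2$ the weights $(1+|t-t_l|)^{\pm1/2}$ have bounded $A_2$ constants for any times $t_l$, and the learner need not know these times.

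\begin{proof}
Let $v_t$ minimize $f_t(\theta)=\|X_t\theta-y_t\|_p^p$, and put $\tilde f_t(\theta)=\sum_lw_{l,t}|\langle a_l,\theta-v_t\rangle|^p$. The triangle inequality and $f_t(v_t)\le f_t(\theta)$ give
\[
\tilde f_t\le2^pf_t,\qquad f_t\le2^p\big(\kappa\tilde f_t+f_t(v_t)\big).
\]
Run OMF with $\tilde f_t$ in place of $f_t$. By Theorem \ref{thm:main}, it is $C_0$-competitive for this modified problem, where $C_0$ depends only on $p$, $\psi$ and $W$. Since $\sum_tf_t(v_t)\le OPT$, its true cost is at most $(4^p\kappa C_0+2^p)\,OPT$.
\end{proof}

Theorem \ref{thm:main} also covers several other common regularizers, alone or in combination:
\begin{itemize}
\item \textbf{Spline smoothing.} The term $\lambda\|(\Delta^k\theta)_t\|_q^q$ with $q>1$ favors parameters that follow a polynomial trend. The ratio depends on $k$ and $q$ but not on $\lambda$.
\item \textbf{Graph smoothing.} If $D$ is the incidence matrix of a graph, the term $\lambda\|D\theta_t\|_q^q$ couples neighboring parameters. The ratio does not depend on the graph.
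\item \textbf{Matrix regression.} For matrix parameters, the term $\lambda\|\theta_t-\theta_{t-1}\|_{S_q}^q$ with $1<q<2$ favors updates with few large singular values. The ratio does not depend on the size of the matrices.
\end{itemize}

\subsection{Control with Non-Quadratic Costs}

Consider the system and cost
\[
x_t=Ax_{t-1}+Bu_t+w_t,\qquad x_0=0,\qquad\sum_{t=1}^T\varphi(Hx_t)+\lambda\,\psi(Du_t).
\]
The disturbances $w_t$ are arbitrary. As in the reduction of \cite{GW19}, the controller sees $w_t$ before it chooses $u_t$, and the benchmark knows all the disturbances in advance. Call $A$ \emph{diffusive} if it is symmetric and positive semidefinite, with nonnegative entries and row sums at most one. Lazy averaging on any undirected graph is an example.

\begin{corollary}\label{cor:control}
Let $\varphi$ and $\psi$ be regular. Suppose either that $A=I$, or that $A$ is diffusive and $H=I$. Then there is a controller whose competitive ratio depends only on $\varphi$ and $\psi$.
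\end{corollary}

No controllability assumption is needed. For instance, let $A=I$ and let $B$ be the incidence matrix of a graph. The controller then routes flow along the edges to cancel imbalances that appear at the vertices. With $\ell_p^p$ imbalance costs and $\ell_q^q$ transport costs, one constant works for every graph.

\begin{proof}
If $A=I$, put $\theta=\Delta^{-1}u$. Then $x=B\theta+\Delta^{-1}w$, so this is problem \eqref{eq:basic} with $X=HB$ and $y=-H\Delta^{-1}w$. This substitution is the one used in \cite{GW19}.

Now let $A$ be diffusive and $H=I$. Define $\mathcal M=(I-AS)^{-1}(I-A)$, that is,
\[
(\mathcal Mf)_t=\sum_{s=0}^{t-1}A^s(I-A)f_{t-s}.
\]
We use Blunck's theorem on discrete maximal regularity \cite{Blu01a,Blu01b} in the following form. \emph{If $A$ is a positivity-preserving contraction on $\ell_q$ for all $1\le q\le\infty$, and is self-adjoint and positive semidefinite on $\ell_2$, then $\mathcal M$ is bounded on $\ell_p(\mathbb N;\ell_p)$ for $1<p<\infty$.} The bound is uniform over diffusive matrices, since otherwise the direct sum of a sequence of them would violate the theorem. By Lemma \ref{lem:modular},
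\begin{equation}\label{eq:maxreg}
\sum_t\varphi((\mathcal Mf)_t)\le C_\varphi\sum_t\varphi(f_t).
\end{equation}

Introduce an auxiliary system with state $\xi$ and a second input $\eta$:
\[
\Delta\xi=Bu-(I-A)\eta+w,\qquad\text{with cost}\quad\sum_t\varphi(\xi_t)+\varphi(\eta_t)+\lambda\,\psi(Du_t).
\]
In the variable $\theta=\Delta^{-1}(u,\eta)$ this has the form \eqref{eq:general}, so OMF is constant-competitive for it. Any trajectory $(x^*,u^*)$ of the original system gives the auxiliary trajectory $(\xi,\eta,u)=(x^*,Sx^*,u^*)$. Hence the auxiliary optimum is at most $2\,OPT$.

The controller simulates OMF on the auxiliary system and applies the resulting input $u$. The true state then satisfies $(I-AS)x=Bu+w=\Delta\xi+(I-A)\eta$. Since $\Delta=(I-AS)-(I-A)S$, we obtain
\[
x=\xi+\mathcal M(\eta-S\xi).
\]
By convexity, doubling and \eqref{eq:maxreg}, $\sum_t\varphi(x_t)$ is at most a constant times $\sum_t(\varphi(\xi_t)+\varphi(\eta_t))$. So the true cost is at most a constant times the auxiliary cost.
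\end{proof}

\section{Concluding Remarks}

Smoothed regression with a fixed design has a universal competitive ratio exactly when both penalties are regular. In that case neither dimension nor conditioning matters, and the guarantee extends to drifting designs and to the control of integrator and diffusive networks. With $\ell_1$ smoothing and a regular loss, the optimal ratio is instead $\Theta(\log T/\log\log T)$.

Two questions remain. The first is the exact rate for the absolute loss with quadratic smoothing, where Case 4 of Theorem \ref{thm:lower} gives a lower bound of order $\sqrt{\log T}$. The second is to find a similar classification for asymmetric costs, such as the logistic loss or one-sided constraints on the input. Our filters take both signs, so the method does not apply to these directly.

\end{document}
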